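# Adjoint propagation of McCormick relaxations: convergence and near-optimality at regular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Reverse McCormick propagation, due to Wechsung, Scott, Watson and Barton, yields valid convex and concave relaxations of the solution mapping of a factorable constraint system, but no guarantee of accuracy. Here, such guarantees are proved for systems with as many equations as dependent variables, near a solution where the operations are $C^3$ and the Jacobian is nonsingular. First, the original method is shown to be governed by a diagonal dominance condition. If the condition holds, the method with envelopes and retained intermediate results reaches accuracy $O(w^2)$ on a parameter box of width $w$ in $O(\log(1/w))$ sweeps. If it fails at a solution with inactive bounds and inequalities, convergence is at best sublinear and, apart from critical cases, does not occur. Second, a reverse propagation based on adjoints is proposed. It needs no dominance and reaches accuracy $O(w^2)$ after $O(\log\log(1/w))$ linearizations. Evaluating a relaxation then takes one pass through the graph and one matrix–vector product. Wherever the factors not fixed by the equations keep a distance of order $w$ from their bounds, the new relaxations are as tight, up to $O(w^3)$, as the convex program formed from the exact convex hulls of all operations.

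**Keywords** Constraint propagation · Global optimization · McCormick relaxations · Implicit functions · Convergence order

**Mathematics Subject Classification** 49M20 · 65G40 · 65K05 · 90C26

## 1 Introduction

A system of constraints
$$G(z,p)\le 0,\qquad H(z,p)=0,\qquad z\in\boldsymbol x\subset\mathbb R^m,\quad p\in\boldsymbol p\subset\mathbb R^{n_p},\tag{1}$$
assigns to each parameter $p$ the set $X(p)$ of feasible $z$. Convex and concave relaxations of $X$ allow a global optimization method to work in the space of $p$ alone. Wechsung et al. [19, Theorem 9] proved that such relaxations result from passing McCormick objects [9,13] forward and backward through the graph of $(G,H)$. This contribution determines when those relaxations are accurate near a regular solution, and constructs relaxations that are accurate near every regular solution.

### 1.1 Review of relaxations of implicit mappings

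Stuber et al. [15] relaxed unique implicit functions through Newton-type iterations. The method of [19], which extends interval propagation on graphs [18], requires neither existence nor uniqueness. Ye and Scott [20] extended McCormick's rules to the empty objects that arise in such calculations. Cao and Khan [4] defined relaxations of $X$ by optimizing $z_j$ subject to relaxations of $H$. Their construction is very general, but each evaluation generally requires a convex program, and subgradients can require further linear programs [14]. The auxiliary variable method [16] similarly yields a convex program in all factors. Its relation to McCormick's rules was clarified by Tsoukalas and Mitsos [17].

Second-order accuracy is not new in itself. It holds for forward McCormick relaxations [1], and it can be reached with Taylor models [2] and with Newton-type enclosures around a linear predictor; see [11,12] for enclosures of that kind.

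### 1.2 Connection to global optimization

The work of a branch-and-bound method depends strongly on the convergence order of its bounds. Kannan and Barton [7] showed that reduced-space schemes can have low order, and that constraint propagation can raise it. For reverse McCormick propagation, convergence was left open in [19, Sect. 9], where uniqueness of the solution was suggested as a necessary condition.

### 1.3 Replacing inverse operations with adjoints

Suppose that $H$ has $m$ components, and consider small boxes near a solution at which the operations are $C^3$ and $\partial_zH$ is nonsingular. Let $w$ be the width of $\boldsymbol p$. There are two groups of results.

1. Theorems 1 and 2 treat the method of [19], with envelopes and with intermediate results retained. When bounds and inequalities are inactive, it converges geometrically to accuracy $O(w^2)$ if and only if a certain Jacobian is diagonally dominant after permutation and scaling. The negative half applies to every method that treats one operation at a time. In particular, uniqueness and nonsingularity do not ensure convergence.
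2. Theorems 3–5 concern a new propagation, which is valid and has accuracy $O(w^2)$ without any dominance. The main result is Theorem 5. Away from the bounds on the factors, the new relaxations are as tight, up to $O(w^3)$, as the best relaxation obtainable by convexifying the operations individually. That benchmark is at least as tight as any number of sweeps of [19], as the auxiliary variable method on the same factors, and as the method of [4] with McCormick relaxations of $H$. No convex program in $z$ or in the factors is solved.

Several ingredients are borrowed. The role of H-matrices in the interval Gauss–Seidel method is classical [11], the assignment of equations to variables is studied in [6], and Lemma 1 below is a form of the Camion–Hoffman theorem [3]. Our box contraction is of Krawczyk type [11]. Selecting the relaxation of an operation by the sign of a backward coefficient is the principle of linear bound propagation [21,22]. Envelopes of products over polygons are taken from [8]; see also [5,10].

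Section 2 outlines the method and Sect. 3 fixes the framework. Section 4 analyzes the propagation of [19], and Sect. 5 develops the new one. Sections 6–8 cover optimization, cost and examples, and Sect. 9 concludes.

## 2 Method description

Reverse McCormick propagation solves each operation for its operands. Errors that reach a factor along different paths are then added in absolute value. Around the cycles of the graph, they may fail to decay.

The proposed method instead splits each operation into a linear part, a quadratic part and a remainder. The linear parts are solved together, which gives an affine prediction of every factor in terms of $p$. A reverse pass then computes an adjoint for each operation, namely the net effect of an error in that operation on the factor to be relaxed. Each quadratic part is multiplied by its adjoint, convexified, and evaluated at the prediction. Since the prediction is affine, the sum is convex in $p$. A computable constant of third order accounts for the neglected terms.

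## 3 Preliminary definitions and results

Boxes are written in bold, $\square$ is the interval hull, and $\operatorname{wid}$ is the length of the longest edge, with $\operatorname{wid}\emptyset=0$. We set $w=\operatorname{wid}\boldsymbol p$. Absolute values and inequalities are componentwise, and $\|\cdot\|$ is the maximum norm. The letter $C$ and the symbol $O(\cdot)$ involve constants that do not depend on the boxes. Arithmetic is exact.

### 3.1 The lifted system

Throughout, $H$ has $m$ components. Fix a computational sequence [19, Definition 2] for $G$, $H$ and, if present, an objective $f$. Its $n_f$ factors are the inputs $(z,p)$ and the results of sums, products and univariate functions. By inserting copies, we arrange that the operands of a binary operation are distinct and that no output is an input.

Collect the factors in $y=(v,p)$. The $N=n_f-n_p$ components of $v$, which include $z$, are the *dependent factors*. Each operation gives a relation "result minus operation equals zero", and each output of $H$ gives a relation "output equals zero". These $N$ relations are written
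$$h_k(y)=0,\qquad k=1,\dots,N.$$
Relation $k$ involves a set $I_k$ of at most three factors, and $h_k$ is also regarded as a function on $\mathbb R^{I_k}$.

For a box $\boldsymbol y=\boldsymbol v\times\boldsymbol p$, let
$$Y(p)=\{(v,p)\in\boldsymbol y:h(v,p)=0\}.$$
Suppose that $\boldsymbol y$ comes from interval evaluation on $\boldsymbol x\times\boldsymbol p$, with the outputs of $G$ intersected with $(-\infty,0]$. Then $X(p)$ is the projection of $Y(p)$ onto $z$, so it suffices to relax $Y$.

**Definition 1** A solution $y^*=(v^*,p^*)$ of $h=0$ is *regular* if $h$ is $C^3$ near $y^*$ and $A^*=\partial_vh(y^*)$ is nonsingular. We write $a_{ki}=\partial_ih_k(y^*)$.

Eliminating the non-input factors shows that $A^*$ is nonsingular exactly when $\partial_zH(z^*,p^*)$ is. Near a regular solution, the implicit function theorem gives a unique $C^3$ branch $\gamma(p)\in\mathbb R^{n_f}$ of solutions, and
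$$\|(v,p)-\gamma(p)\|\le C\|h(v,p)\|.\tag{2}$$

**Definition 2** *Pinned* factors are defined recursively. A dependent factor $i$ is pinned by relation $k$ if $a_{ki}\ne0$ and all other members of $I_k$ have already been pinned.

For example, the outputs of $H$ are pinned, and so is $zp$ in the constraint $zp-1=0$. Near $y^*$, the pinning relations force $y_i=y_i^*$ for every pinned $i$.

### 3.2 Elementary updates

For fixed $p$, each factor carries a McCormick object $(\boldsymbol y_i^B,\boldsymbol y_i^C)$ with $\boldsymbol y_i^C\subset\boldsymbol y_i^B$. The box part $\boldsymbol y_i^B$ is independent of $p$. The endpoints of $\boldsymbol y_i^C$ are the values of the relaxations at $p$. The initial objects are $(\boldsymbol x_i,\boldsymbol x_i)$ for $z_i$, $(\boldsymbol p_i,[p_i,p_i])$ for $p_i$, and $(\mathbb R,\mathbb R)$ otherwise.

**Definition 3** An *elementary update* either intersects the object of an output of $G$ with $(-\infty,0]$, or recomputes objects indexed by one set $I_k$ from the objects indexed by $I_k$. In the second case it must have two properties.

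- (E1) A solution of $h_k=0$ that lies in $\boldsymbol y^C_{I_k}$ before the update lies in it afterwards.
- (E2) The new box parts depend only on the old box parts. For fixed box parts, the map on $\boldsymbol y^C_{I_k}$ is inclusion monotonic, and the image of a convex combination of arguments contains the same combination of their images.

The forward and reverse rules of [19] are elementary updates [19, Theorem 4 and Lemmas 3–19]. A *sweep* consists of a forward pass, the intersection with the constraints, and a reverse pass. In a sweep *with retention*, each forward result is intersected with the previous object of that factor.

### 3.3 The hull relaxation

**Definition 4** For a box $\boldsymbol y'$, let
$$\mathcal K(\boldsymbol y')=\big\{y\in\boldsymbol y':\ y_{I_k}\in\operatorname{conv}\{s\in\boldsymbol y'_{I_k}:h_k(s)=0\}\text{ for all }k\big\}.$$
The *hull relaxations* $y_j^{\rm lo}(\boldsymbol y',p)$ and $y_j^{\rm up}(\boldsymbol y',p)$ are the infimum and supremum of $y_j$ over the points of $\mathcal K(\boldsymbol y')$ with parameter part $p$.

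These hulls use the bounds on the result of each operation as well as those on its operands. The auxiliary variable relaxation on the same factors and bounds contains $\mathcal K(\boldsymbol y')$, because each of its constraints is convex and valid for one relation. The following comparison is in the spirit of [17].

**Proposition 1** *Consider finitely many elementary updates, possibly interleaved with intersections of the objects with fixed boxes. Suppose that $\boldsymbol y'\subset\boldsymbol y^B$ at every stage. Then every $y\in\mathcal K(\boldsymbol y')$ with parameter part $p$ lies in $\boldsymbol y^C$ at every stage.*

*Proof* The assertion holds initially and survives intersection with a box containing $\boldsymbol y'$. For an update on $I_k$, write $y_{I_k}$ as a convex combination of solutions $s^l\in\boldsymbol y'_{I_k}$ of $h_k=0$. By (E1), the image of the degenerate argument $\{s^l\}$ contains $s^l$. By (E2), the image of $\{y_{I_k}\}$ contains $y_{I_k}$, and so does the image of the actual argument. □

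The same proof applies to a forward pass started from a point $(z,p)$. Thus the points of $\mathcal K(\boldsymbol y')$ satisfy the McCormick relaxations of $H=0$, and the hull relaxations are also at least as tight as the corresponding relaxations of [4].

## 4 Convergence of reverse McCormick propagation

In this section, $y^*$ is a regular solution.

**Definition 5** The matrix $A^*$ is *dominant* if there are a bijection $j\mapsto k(j)$ from columns to rows and weights $\theta>0$ such that
$$\sum_{i\ne j}|a_{k(j)i}|\theta_i<|a_{k(j)j}|\theta_j\quad\text{for all }j.$$
A vector $b\ge0$ is *balanced* if
$$\ell_{kj}(b)\equiv\sum_{i\ne j}|a_{ki}|b_i-|a_{kj}|b_j\ge0\quad\text{for all }k,j.$$
Both sums run over the dependent factors. The matrix is *critical* if there are a nonzero $b\ge0$ and an injection $j\mapsto k(j)$ on its support such that $a_{k(j)j}\ne0$ and $\ell_{k(j)j}(b)=0$ for all $j$ in that support.

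Criticality is a borderline condition: it forces one of finitely many nontrivial determinants in the numbers $|a_{ki}|$ to vanish.

**Lemma 1** *There is a nonzero balanced vector if and only if $A^*$ is not dominant.*

*Proof* Camion and Hoffman [3] proved that a square matrix is dominant if and only if every complex matrix with the same entrywise moduli is nonsingular. If $A^*$ is not dominant, one such matrix has a null vector, and the moduli of its entries form a balanced vector. Conversely, if $A^*$ is dominant and $0\ne b\ge0$, then $\ell_{k(j)j}(b)<0$ for a $j$ that maximizes $b_j/\theta_j$. □

### 4.1 Dominant systems

**Assumption 1** The rules of [19] are used with the exact ranges and the envelopes of the univariate functions. Each univariate operation with nonzero derivative at $y^*$ is reversed through its inverse, as in [19, Lemmas 6 and 7].

**Lemma 2** *Let Assumption 1 hold, let $\epsilon>0$, and let $a_{kj}\ne0$. If all box parts lie close enough to $y^*$, the update of factor $j$ from relation $k$ produces an object with*
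$$\operatorname{wid}\boldsymbol y_j^B\le\sum_{i\in I_k\setminus\{j\}}\Big(\frac{|a_{ki}|}{|a_{kj}|}+\epsilon\Big)\operatorname{wid}\boldsymbol y_i^B,$$
$$\operatorname{wid}\boldsymbol y_j^C\le\sum_{i\in I_k\setminus\{j\}}\Big(\frac{|a_{ki}|}{|a_{kj}|}+\epsilon\Big)\operatorname{wid}\boldsymbol y_i^C+C\omega^2,$$
*where $\omega=\operatorname{wid}\boldsymbol y^B$ and the right-hand sides refer to the old objects.*

*Proof* In a sum or difference, widths add. The envelopes of a $C^2$ univariate function differ from it by $O(\omega^2)$, as is seen by shifting a tangent. Each McCormick plane differs from the product by at most $\omega^2$. The forward rules optimize these estimators over the relaxation parts of the operands. Hence the new relaxation part lies within $O(\omega^2)$ of the exact range over the old ones, while the new box part is an exact range. The mean value theorem gives both estimates for forward updates.

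A reverse update with $a_{kj}\ne0$ evaluates a difference, a smooth inverse, or a product with the reciprocal of an operand bounded away from zero. Each argument occurs once, and the partial derivatives at $y^*$ are $-a_{ki}/a_{kj}$. The forward estimates therefore apply, and intersections only reduce widths. An output relation gives width zero. □

**Theorem 1** *Let Assumption 1 hold and let $A^*$ be dominant. There are $\kappa\in(0,1)$, $C$ and a neighborhood of $(z^*,p^*)$ such that, for every $\boldsymbol x\times\boldsymbol p$ in this neighborhood, $\nu\ge1$ sweeps with retention give*
$$\operatorname{wid}\boldsymbol y^C\le C(\kappa^\nu+w^2)\qquad\text{for all }p\in\boldsymbol p.$$

*Proof* Choose $\epsilon>0$ and $\kappa\in(0,1)$ with
$$\sum_{i\ne j}\Big(\frac{|a_{k(j)i}|}{|a_{k(j)j}|}+\epsilon\Big)\theta_i\le\kappa\theta_j\quad\text{for all }j.$$
If the neighborhood is small, Lemma 2 applies after the first forward pass. It continues to apply because objects never grow.

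Let $\beta_\nu$ and $g_\nu$ be the maxima of $\operatorname{wid}\boldsymbol y_j^B/\theta_j$ and $\operatorname{wid}\boldsymbol y_j^C/\theta_j$ over the dependent factors after sweep $\nu$. Every sweep updates $j$ from $k(j)$. The objects of the parameters have widths at most $w$ and $0$. Thus
$$\beta_{\nu+1}\le\kappa\beta_\nu+Cw,\qquad g_{\nu+1}\le\kappa g_\nu+C(\beta_\nu+w)^2.$$
The first recursion gives $\beta_\nu\le C(\kappa^\nu+w)$. The second then gives
$$g_\nu\le C\kappa^\nu+C\sum_{l<\nu}\kappa^{\nu-1-l}(\kappa^{2l}+w^2)\le C(\kappa^\nu+w^2).\qquad\square$$

*Remark 1* The iteration in [19, Sect. 6.1] retains only the objects of the inputs. The bound on the relaxations of $z$ also holds for that iteration if each non-input factor is used at most once. Indeed, call a factor $j$ forward if $k(j)$ is its defining relation. The non-input operands of a forward factor are forward, so the forward pass bounds all forward factors in terms of the inputs. Any other dependent factor is assigned to a relation that uses it. The result of that operation is not forward, and its other operand is forward or an input. The reverse pass therefore gives the two recursions above, with maxima over the inputs.

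### 4.2 Systems that are not dominant

**Theorem 2** *Suppose that $A^*$ is not dominant, that $z^*$ is interior to $\boldsymbol x$, and that $G(z^*,p^*)<0$. There are a component $z_j$ and $\mu>0$, independent of $\boldsymbol p\ni p^*$, for which the following hold at $p=p^*$.*

*(a) After any $l$ elementary updates, $\boldsymbol y_j^C\supset z_j^*+[-\mu,\mu]/(l+1)$.*

*(b) If, in addition, $A^*$ is not critical or $h(\cdot,p^*)$ is affine, then $\boldsymbol y_j^C\supset z_j^*+[-\mu,\mu]$ after any number of elementary updates.*

*Proof* Fix $p=p^*$ and translate so that $v^*=0$. Let $b\ne0$ be balanced, with support $S$. The set $S$ contains a component of $z$, since otherwise the defining relations would give $b=0$ by induction along the sequence. Let $E$ be the set of rows with a nonzero entry in $S$.

(a) The rows outside $E$ are independent and vanish on $S$, so they have full rank on the remaining columns. The implicit function theorem gives a $C^2$ map $\Psi$, defined near $0\in\mathbb R^S$, whose values solve all relations outside $E$ and satisfy
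$$\Psi_i(u)=u_i\ \ (i\in S),\qquad \Psi_i(u)=O(\|u\|^2)\ \ (i\notin S).$$
Put $J_i(t)=\{\Psi_i(u):|u|\le tb_S\}$. We claim that, for some $K$ and all small $t$, every $s_j\in J_j(t')$ with $t'=t-Kt^2$ extends to a solution in $\prod_iJ_i(t)$ of any given relation $k$.

For $k\notin E$, use a point $\Psi(u)$. For $k\in E$, we have
$$h_k(s)=\sum_{i\in S}a_{ki}s_i+O(t^2)\quad\text{on }\prod_iJ_i(t).\tag{3}$$
Let $\sigma=\sum_{i\ne j}|a_{ki}|b_i$. Balance gives $\sigma\ge|a_{kj}|b_j$, and then $k\in E$ gives $\sigma>0$. Set $s_i=\lambda tb_i\operatorname{sign}a_{ki}$ for $i\ne j$. By (3), $h_k(s)\ge(t-t')\sigma-Ct^2$ at $\lambda=1$, and $h_k(s)\le-(t-t')\sigma+Ct^2$ at $\lambda=-1$. For large $K$, the intermediate value theorem proves the claim.

Choose $t_0$ so small that $Kt_0\le1/2$ and that the sets $J_i(t_0)$ respect $\boldsymbol x$ and the inequalities. By (E1), after $l$ updates $\boldsymbol y_i^C\supset J_i(t_l)$, where $t_{l+1}=t_l-Kt_l^2$. Since $1/t_{l+1}\le1/t_l+2K$, part (a) follows.

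(b) In the affine case there are no error terms, and $K=0$ is admissible.

Now suppose that $A^*$ is not critical. Take $b$ in the relative interior of the cone of balanced vectors, so that this cone lies in $\mathbb R^S$. Consider the functionals $\ell_{kj}$ on $\mathbb R^S$ with $j\in S$ and $a_{kj}\ne0$. Call one *tight* if it vanishes at $b$. Call a row *binary* if it has exactly two nonzero entries in $S$.

We first show that a tight $\ell_{kj}$ belongs to a binary row. It vanishes on the whole cone. By Farkas' lemma and evaluation at $b$, it occurs in a nonnegative combination of tight functionals that is identically zero. Passing to an extreme ray of such combinations, we may take the members to be minimally linearly dependent.

Let $T$ be the set of columns occurring in the members. They all annihilate $b_T$, so there are at most $|T|$ of them. Each member has exactly one negative coefficient, and each column of $T$ needs one. Hence there is exactly one member $\ell_{k(i)i}$ for each $i\in T$. As $A^*$ is not critical, two members, with negative coefficients in columns $i$ and $i'$, come from the same row $k'$. Their sum at $b$ is
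$$2\sum_{l\ne i,i'}|a_{k'l}|b_l=0.$$
So row $k'$ is binary and these two members cancel. By minimality they are the only members, and $k=k'$.

Regard the binary rows as edges on $S$. Both functionals of a binary row are tight, so a cycle would make $A^*$ critical. The graph is therefore a forest. Choose a root in each component, and solve the binary rows and the rows outside $E$ in terms of the root values $u$. This is possible because the binary rows form a nonsingular triangular matrix on the non-root columns, while the rows outside $E$ vanish on $S$ and have full rank elsewhere.

Let $J_i$ be the range of factor $i$ under this solution when each root $\rho$ ranges over $[-tb_\rho,tb_\rho]$. Then $J_i$ is an interval with endpoints $\pm tb_i+O(t^2)$. For a solved relation, every value in $J_j$ extends to a solution in $\prod_iJ_i$. Every other row has $\sigma>|a_{kj}|b_j$ for all $j$. For small $t$, the intermediate value argument based on (3) gives the same conclusion for that row. By (E1), no update removes a point of any $J_i$. □

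In case (b), the reduced-space bound (R1) of [19] for the objective $z_j$ stays at or below $z_j^*-\mu$ as $\boldsymbol p$ shrinks to $p^*$. This happens even if $z^*$ is the only solution at $p^*$.

## 5 Adjoint McCormick propagation

In this section, the new relaxations are defined and shown to be valid. Their convergence and near-optimality are then established.

### 5.1 Construction and validity

Let $\boldsymbol y=\boldsymbol v\times\boldsymbol p$ have midpoint $c$ and radius $r$. Suppose that $h$ is $C^3$ on a neighborhood of $\boldsymbol y$ and that $A=\partial_vh(c)$ is nonsingular. The point $c$ need not be a solution.

Let $\Lambda\in\mathbb R^{n_f\times N}$ be $A^{-1}$, padded with zero rows for the parameters. Its row $j$ holds the adjoints for factor $j$. Let $\bar\Lambda\ge|\Lambda|$ also have zero parameter rows. Define the affine function $d(p)\in\mathbb R^{n_f}$ by requiring that $c+d(p)$ have parameter part $p$ and that
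$$h(c)+h'(c)d(p)=0.$$
With $M_k$ a bound on the third partial derivatives of $h_k$ over $\boldsymbol y$, put
$$q_k(s)=-\tfrac12s^{\mathsf T}\nabla^2h_k(c)s,\qquad \bar q_k(s)=\tfrac12s^{\mathsf T}|\nabla^2h_k(c)|s,\qquad \tau_k=\frac{M_k}6\Big(\sum_{i\in I_k}r_i\Big)^3,$$
$$e=\bar\Lambda(\bar q(r)+\tau),\qquad \varepsilon_j=\sum_k|\Lambda_{jk}|\big(\bar q_k(r+e)-\bar q_k(r)+\tau_k\big).$$
Finally, define
$$P^\circ=\{p\in\boldsymbol p:|d(p)|\le r+e\},\qquad \boldsymbol s=\square d(\boldsymbol p)\cap[-r-e,\,r+e],$$
$$D_k=\{s\in\boldsymbol s_{I_k}:h_k(c)+h_k'(c)s=0\}.$$
Then $P^\circ$ is a polytope, and $d(p)_{I_k}\in D_k$ for $p\in P^\circ$. Let $\operatorname{vex}_D$ and $\operatorname{cav}_D$ denote the envelopes over $D$.

**Definition 6** The *adjoint relaxations* of factor $j$ are given on $P^\circ$ by
$$\check y_j(p)=c_j+d_j(p)+\sum_k\operatorname{vex}_{D_k}(\Lambda_{jk}q_k)\big(d(p)_{I_k}\big)-\varepsilon_j,$$
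$$\hat y_j(p)=c_j+d_j(p)+\sum_k\operatorname{cav}_{D_k}(\Lambda_{jk}q_k)\big(d(p)_{I_k}\big)+\varepsilon_j.$$
On $\boldsymbol p\setminus P^\circ$ they are $+\infty$ and $-\infty$, respectively. A *contraction* replaces $\boldsymbol y$ by $\boldsymbol y\cap(c+\square d(\boldsymbol p)+[-e,e])$.

**Lemma 3** *Every $y\in Y(p)$ satisfies $|y-c-d(p)|\le e$ and $|y_j-Q_j(p)|\le\varepsilon_j$, where*
$$Q_j(p)=c_j+d_j(p)+\sum_k\Lambda_{jk}q_k(d(p)).$$

*Proof* Put $s=y-c$, so that $|s|\le r$. Taylor's theorem gives $0=h(c)+h'(c)s-q(s)-R$ with $|R|\le\tau$. The vector $s-d(p)$ has zero parameter part, so
$$s-d(p)=\Lambda(q(s)+R).$$
This proves the first bound. Expanding the quadratic form gives
$$|q_k(d(p))-q_k(s)|\le r^{\mathsf T}|\nabla^2h_k(c)|e+\bar q_k(e)=\bar q_k(r+e)-\bar q_k(r),$$
which proves the second. □

**Theorem 3** *The functions $\check y_j$ and $\hat y_j$ are convex and concave relaxations of the $j$th component of $Y$ on $\boldsymbol p$, and they are finite on $P^\circ$. Outside $P^\circ$, the set $Y(p)$ is empty. A contraction does not change $Y$.*

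*Proof* The last two statements follow from the first bound of Lemma 3. Each envelope is composed with an affine function, so $\check y_j$ is convex and $\hat y_j$ is concave. On $P^\circ$ we have $\check y_j\le Q_j-\varepsilon_j$ and $\hat y_j\ge Q_j+\varepsilon_j$, and the second bound gives validity. □

*Remark 2* Theorem 3 assumes neither existence nor uniqueness of solutions. The maximum of $\check y_j$ and the convex relaxation from [19] is again a convex relaxation, and similarly on the concave side. The combined method is thus never weaker than that of [19].

### 5.2 Second-order convergence

From now on, $y^*$ is a regular solution, and $M_k$ and $\bar\Lambda$ are chosen to remain bounded for boxes near $y^*$.

**Theorem 4** *There are a neighborhood $U$ of $y^*$ and constants $L,C$ such that the following hold for every box $\boldsymbol y\subset U$ with $w>0$.*

*(a) After $\lceil\log_2\log_2(1/w)\rceil$ contractions, the box is empty or has width at most $Lw$. One contraction suffices if $\operatorname{wid}\boldsymbol y\le\sqrt w$.*

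*(b) If $\operatorname{wid}\boldsymbol y\le Lw$, then for all $p\in P^\circ$ and all $j$,*
$$|\check y_j(p)-\gamma_j(p)|\le Cw^2,\qquad|\hat y_j(p)-\gamma_j(p)|\le Cw^2,\qquad\operatorname{dist}(\gamma(p),\boldsymbol y)\le Cw^2.$$

*Proof* (a) Near $y^*$, the slope of $d$ is bounded and $e=O(\omega^2)$, where $\omega=\operatorname{wid}\boldsymbol y$. The width after a contraction therefore satisfies $\omega^+\le\frac L2(w+\omega^2)$ for some $L\ge2$. Take $U$ so small that $L\omega\le1/2$ initially.

If $\omega^2\le w$, then $\omega^+\le Lw$, and later widths are no larger. As long as $\omega^2>w$, we have $L\omega^+\le(L\omega)^2$. After $\nu$ steps of the second kind, $\omega\le2^{-2^\nu}$, which is at most $w$ for the stated $\nu$.

(b) Here $r=O(w)$, $e=O(w^2)$ and $\varepsilon_j=O(w^3)$. The points of $D_k$ are $O(w)$, so the envelopes in Definition 6 are $O(w^2)$. If $P^\circ\ne\emptyset$, then $d=O(w)$ on all of $\boldsymbol p$, and hence $h(c+d(p))=O(w^2)$. By (2),
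$$\gamma(p)=c+d(p)+O(w^2)\qquad\text{for all }p\in\boldsymbol p.\tag{4}$$
The three estimates follow from (4) and the definition of $P^\circ$. □

### 5.3 Near-optimality

Relaxations of second order can differ by an arbitrarily large factor, as Example 1 will show. The next theorem states that the adjoint relaxations lose nothing at second order against the hull relaxations.

**Theorem 5** *After shrinking $U$, there are constants $K,C$ with the following property. Let $\boldsymbol y\subset U$ with $0<\operatorname{wid}\boldsymbol y\le Lw$, and let $\boldsymbol y'$ be any box with*
$$\boldsymbol y'\supset\boldsymbol y\cap\square\gamma(\boldsymbol p)\ne\emptyset.\tag{5}$$
*Let $p\in\boldsymbol p$ and $\eta\in(0,1]$. Suppose that each dependent factor $i$ that is not pinned satisfies at least one of*

*(i) $\gamma_i(p)+[-\eta w,\eta w]\subset\boldsymbol y_i'$;*

*(ii) $\gamma_i(\boldsymbol p)+[-Kw^2,Kw^2]\subset\boldsymbol y_i'$.*

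*Then, for every $j$,*
$$\check y_j(p)\ge y_j^{\rm lo}(\boldsymbol y',p)-\frac{Cw^3}\eta,\qquad \hat y_j(p)\le y_j^{\rm up}(\boldsymbol y',p)+\frac{Cw^3}\eta.$$

Condition (5) allows $\boldsymbol y'=\boldsymbol y$. It also allows the hull relaxation to use the exact ranges of the factors, which the adjoint method does not know.

*Proof* We prove the first inequality. The second follows by using concave envelopes in Step 2. We may assume that $p\in P^\circ$, and we write $d=d(p)$. The aim is to construct a point of $\mathcal K(\boldsymbol y')$ whose $j$th component is close to $\check y_j(p)$. Convex combinations are written as expectations $\mathbb E$ of finitely supported random vectors. All $O(\cdot)$ terms are uniform in $\boldsymbol y'$, $p$, $\eta$ and the number $\alpha\in[0,1]$ below.

*Step 1: pivots.* For each relation $k$, choose a dependent factor $i(k)$ with $a_{k\,i(k)}\ne0$. For a pinning relation, take the factor that it pins. For any other relation, take a factor that is not pinned. This is possible because the pinning rows span all row vectors supported on the pinned columns, and $A^*$ is nonsingular. The entries $\pi_k=A_{k\,i(k)}$ stay bounded away from zero when $U$ is small.

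*Step 2: points that attain the envelopes.* By compactness and Carathéodory's theorem, there are random vectors $s_k\in D_k$ with
$$\mathbb Es_k=d_{I_k},\qquad\mathbb E\,\Lambda_{jk}q_k(s_k)=\operatorname{vex}_{D_k}(\Lambda_{jk}q_k)(d_{I_k}).$$
Put $\xi_k=\alpha s_k+(1-\alpha)d_{I_k}$. Then $\xi_k\in D_k$, $\xi_k=O(w)$ and $\mathbb E\xi_k=d_{I_k}$. Since $q_k$ is a quadratic form,
$$\mathbb Eq_k(\xi_k)=\mathbb Eq_k(s_k)-(1-\alpha^2)\,\mathbb Eq_k(s_k-d_{I_k})=\mathbb Eq_k(s_k)+O\big((1-\alpha)w^2\big).\tag{6}$$

*Step 3: exact solutions with a common mean.* Let $g=(\mathbb Eq_k(\xi_k))_k$. Fix a constant $K_0$, uniform in the above sense, with $\|\Lambda g\|\le(K_0-1)w^2$. Let $\Delta$ be the set of $\delta\in\mathbb R^{n_f}$ with zero parameter part and $\|\delta\|\le K_0w^2$. For $\delta\in\Delta$, consider
$$Z_k=(c+\delta)_{I_k}+\xi_k+\zeta_k\mathbf 1_{i(k)},$$
where $\mathbf 1_i$ is a coordinate vector and $\zeta_k$ is a scalar.

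At $\zeta_k=0$ we have $h_k(Z_k)=O(w^2)$, and the derivative in $\zeta_k$ is bounded away from zero. For each value of $\xi_k$, the equation $h_k(Z_k)=0$ thus has a unique small root $\zeta_k=O(w^2)$, which is continuous in $\delta$. Since $\xi_k\in D_k$, Taylor expansion gives
$$\pi_k\zeta_k=q_k(\xi_k)-h_k'(c)\delta+O(w^3).$$
Because $\Lambda h'(c)\delta=\delta$, it follows that
$$\Phi(\delta)\equiv\delta+\Lambda\,(\pi_k\mathbb E\zeta_k)_k=\Lambda g+O(w^3).$$
For small $U$, the continuous map $\Phi$ sends $\Delta$ into itself. By Brouwer's theorem it has a fixed point $\delta$. There, $\mathbb E\zeta_k=0$ for all $k$, and
$$\delta=\Lambda g+O(w^3).\tag{7}$$
The point $y=c+d+\delta$ has parameter part $p$, and $y_{I_k}=\mathbb EZ_k$ with $h_k(Z_k)=0$ for every $k$.

*Step 4: the bounds.* We show that $Z_{k,i}\in\boldsymbol y_i'$ for $i\in I_k$ when $\alpha$ is chosen suitably. If $i$ is a parameter, then $Z_{k,i}\in c_i+\boldsymbol s_i$. This is the corresponding edge of $\boldsymbol p$, which lies in $\boldsymbol y_i'$ by (5).

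If $i$ is pinned, induction shows that $d_i(\cdot)$ is constant, so $\boldsymbol s_i$ is a point. For a pinning relation, $\xi_k$ and $\zeta_k$ are then deterministic, and hence $\zeta_k=0$. Thus $y$ satisfies the pinning relations, and $y_i=y_i^*$. By the choice of pivots, $Z_{k,i}=y_i^*$ for every $k$ with $i\in I_k$. This value lies in $\boldsymbol y_i'$ by (5).

For the remaining $i$, the interval $c_i+\boldsymbol s_i$ lies within $O(w^2)$ of $\boldsymbol y_i$ and, by (4), within $O(w^2)$ of $\gamma_i(\boldsymbol p)$. These two intervals intersect. So $c_i+\boldsymbol s_i$ lies within $O(w^2)$ of their intersection, and hence of $\boldsymbol y_i'$. Also, $Z_{k,i}=c_i+\xi_{k,i}+O(w^2)$. There is therefore a uniform constant $K$ such that

- $Z_{k,i}$ is within $Kw^2$ of $\gamma_i(\boldsymbol p)$, and
- $Z_{k,i}$ is within $Kw^2$ of $\alpha a+(1-\alpha)\gamma_i(p)$ for some $a\in\boldsymbol y_i'$.

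The first fact settles case (ii). Suppose that $\eta\ge Kw$, and set $\alpha=1-Kw/\eta$. In case (i), convexity shows that $\boldsymbol y_i'$ contains the interval of radius $(1-\alpha)\eta w=Kw^2$ around $\alpha a+(1-\alpha)\gamma_i(p)$. Hence $Z_{k,i}\in\boldsymbol y_i'$ in both cases, and $y\in\mathcal K(\boldsymbol y')$.

*Step 5: conclusion.* If $\eta\ge Kw$, then (6), (7) and $\varepsilon_j=O(w^3)$ give
$$y_j^{\rm lo}(\boldsymbol y',p)\le y_j=c_j+d_j+\sum_k\mathbb E\,\Lambda_{jk}q_k(s_k)+O(w^3/\eta)=\check y_j(p)+O(w^3/\eta).$$
If $\eta<Kw$, use the point $\gamma(p)$ instead. By the hypotheses it lies in $\boldsymbol y'$, and so in $\mathcal K(\boldsymbol y')$. Theorem 4 gives
$$y_j^{\rm lo}(\boldsymbol y',p)\le\check y_j(p)+Cw^2\le\check y_j(p)+CKw^3/\eta.\qquad\square$$

If (ii) holds for all dependent factors that are not pinned, one may take $\eta=1$, and the loss is $O(w^3)$ on the whole of $\boldsymbol p$. Alternative (i) covers bounds that have been tightened without limit.

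**Corollary 1** *Suppose that $\nabla\gamma_i(p^*)\ne0$ for every dependent factor $i$ that is not pinned, and fix $\lambda,\vartheta\in(0,1)$. After shrinking $U$, there is a constant $C$ with the following property. Let $\gamma(\boldsymbol p)\subset\boldsymbol y\subset U$ with $0<\operatorname{wid}\boldsymbol y\le Lw$, and let all edges of $\boldsymbol p$ have length at least $\lambda w$. On the box obtained by scaling $\boldsymbol p$ by $\vartheta$ about its midpoint,*
$$\check y_j\ge y_j^{\rm lo}(\square\gamma(\boldsymbol p),\cdot)-Cw^3,\qquad\hat y_j\le y_j^{\rm up}(\square\gamma(\boldsymbol p),\cdot)+Cw^3.$$
*On that box, no sequence of elementary updates and bound tightenings that preserves $\gamma(\boldsymbol p)$ improves on the adjoint relaxations by more than $Cw^3$.*

*Proof* Each such $\gamma_i$ has a partial derivative that is bounded away from zero near $p^*$. From a point of the scaled box, one can move a distance $(1-\vartheta)\lambda w/2$ in either direction along that coordinate without leaving $\boldsymbol p$. Hence (i) holds for $\boldsymbol y'=\square\gamma(\boldsymbol p)$, with $\eta$ independent of $w$. Apply Theorem 5 and Proposition 1. □

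## 6 Using adjoint propagation in global optimization

Consider minimizing $f$ subject to (1) on a root box $\boldsymbol x^0\times\boldsymbol p^0$. On a subbox $\boldsymbol x\times\boldsymbol p$, compute $\boldsymbol y$ by interval evaluation with exact elementary ranges, intersect the outputs with the constraints, and contract as in Theorem 4(a). Let $\check f$ be the adjoint relaxation of the objective factor, and solve the convex program
$$LB=\min_{p\in P^\circ}\check f(p).\tag{8}$$
It has $n_p$ variables and linear constraints. A parameter outside $P^\circ$ violates an explicit valid linear inequality, whereas an empty McCormick object supplies no such cut.

**Proposition 2** *Suppose that the operations are $C^3$ near the factor intervals of the root box, and that $\partial_zH$ is nonsingular at every zero of $H$ in that box. There are $\omega_0,C>0$ such that, on each subbox of width at most $\omega_0$ with $w>0$, the procedure either proves infeasibility or returns a valid lower bound $LB$. In the latter case, for a minimizer $\tilde p$ of (8) there is a $\tilde z$ with*
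$$H(\tilde z,\tilde p)=0,\quad G(\tilde z,\tilde p)\le Cw^2,\quad\operatorname{dist}(\tilde z,\boldsymbol x)\le Cw^2,\quad f(\tilde z,\tilde p)\le LB+Cw^2.$$
*If $X(p)\ne\emptyset$ throughout $\boldsymbol p$, then $LB$ is within $Cw^2$ of the optimal value on the subbox.*

*Proof* The lifted zeros of $H$ form a compact set. Cover it by finitely many open neighborhoods $U$ from Theorem 4. The widths of the factor intervals tend to zero uniformly with the width of the subbox.

For small $\omega_0$, every subbox whose interval enclosure of $H$ contains zero has $\boldsymbol y$ inside one of these neighborhoods. Otherwise, a sequence of counterexamples would have a subsequence shrinking to a lifted zero, which is impossible. Apply Theorems 3 and 4, and take $\tilde z$ from $\gamma(\tilde p)$. If $X(\tilde p)\ne\emptyset$, local uniqueness shows that $\tilde z$ is feasible. □

Thus $H$ may have several solution branches. The variables $z$ need only be subdivided down to a fixed width, independent of the tolerance, after which branching on $p$ alone gives the estimates above.

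*Remark 3* Lemma 3 provides a quadratic model that can also be convexified as a whole, as is done with Taylor models [2]. At $c=y^*$, differentiating $h(\gamma(p))=0$ twice gives $\nabla^2Q_j=\nabla^2\gamma_j(p^*)$. If this matrix is positive definite, then $Q_j-\varepsilon_j$ is convex for all boxes near $y^*$. After contraction, it underestimates the factor by at most $2\varepsilon_j=O(w^3)$ at feasible points. Its maximum with $\check y_j$ retains the guarantees above.

## 7 Implementation

Order the dependent factors as inputs followed by non-inputs. Then
$$A=\begin{pmatrix}-F&T\\0&\Pi\end{pmatrix},\qquad J=\Pi T^{-1}F,$$
where $T$ is unit lower triangular, $\Pi$ selects the outputs of $H$, and each row of $A$ has at most three nonzero entries. Applying $T^{-1}$ is a forward pass through the graph, and applying its transpose is a reverse pass. The system with right-hand side $(b,b')$ has the solution
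$$\delta_z=J^{-1}(b'-\Pi T^{-1}b),\qquad\delta_{\rm rest}=T^{-1}(b+F\delta_z).\tag{9}$$
Running (9) with absolute values, and with additions in place of subtractions, applies an admissible $\bar\Lambda$. The matrix $\Lambda$ is never formed.

The envelopes in Definition 6 have fixed size. They vanish for sums and outputs. For a univariate operation, the envelope is a parabola or its secant. For a product, it is the envelope of a bilinear term over a polygon with at most six edges, which is computed in [8]; see also [5]. We count one such envelope, and the derivatives and derivative bound of one library function, as one operation each. The costs are then as follows.

| Task | Operations |
|---|---|
| One linearization and contraction | $O((m+n_p)(n_f+m^2))$ |
| Adjoints and $\varepsilon_j$ for one factor | $O(n_f+m^2)$ |
| Relaxations of that factor at one $p$ | $O(n_f+mn_p)$ |

The first line covers $m$ passes for $J$, its inversion, and $n_p+2$ solves for $d$ and $e$. The second is one transposed solve. For the third, the $z$-part of $d(p)$ is a matrix–vector product, and the rest follows from one forward pass.

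If a node inherits the contracted box of its parent after a bisection of $\boldsymbol p$, that box has width at most $2Lw$. By Theorem 4(a), one contraction per node then suffices for small $w$.

## 8 Illustrative examples

*Example 1* Let $0<a\le1$ and
$$H(z,p)=\big((z_1+az_2)-p^2,\ z_2-az_1\big),$$
with $\boldsymbol x$ sufficiently large. The solution is $z=p^2(1,a)/(1+a^2)$. The only nonlinear operation is a quadratic in the parameter, so $M_k=0$ gives $\varepsilon_j=0$. The adjoint relaxations of $z_1$ are therefore its envelopes. At the midpoint $p_0$ of $\boldsymbol p=[p_0-\rho,p_0+\rho]$, their gap is $\rho^2/(1+a^2)$.

Now let $a<1$ and apply elementary updates. Any convex and concave relaxations of $p^2$ enclose $\boldsymbol t=[p_0^2,p_0^2+\rho^2]$ at $p_0$. Let $\boldsymbol z_1$ be the interval with $\boldsymbol z_1=\boldsymbol t-a^2\boldsymbol z_1$. Assign $\boldsymbol z_1$ to $z_1$, $a\boldsymbol z_1$ to $z_2$, and $\boldsymbol t$ to $p^2$ and to $z_1+az_2$. Give scalar multiples the corresponding intervals, and give the outputs the value zero.

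In every linear relation, each assigned value extends to a solution within these intervals. By (E1), the gap for $z_1$ never falls below $\operatorname{wid}\boldsymbol z_1=\rho^2/(1-a^2)$. The adjoint relaxations are tighter by a factor of at least $(1+a^2)/(1-a^2)$, which is unbounded.

For $a=1$, the vector equal to one on $z_1$, $z_2$ and their multiples, and zero elsewhere, is balanced. By Theorem 2(b), elementary updates do not converge.

*Example 2* Failure also occurs on an open set of problems. Let $H=Bz-p$, where $B\in\mathbb R^{3\times3}$ is nonsingular with $1<|B_{ij}|<2$, and let each row be summed from left to right. Assign $1$ to each $z_j$, $|B_{ij}|$ to $B_{ij}z_j$, $|B_{i3}|$ to $B_{i1}z_1+B_{i2}z_2$, and zero to all other factors. The three moduli in a row satisfy the triangle inequalities, so this vector is balanced. By Theorem 2(b), elementary updates stall at every interior solution. The adjoint relaxations equal $B^{-1}p$ on $P^\circ$.

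*Example 3* Consider $z^2+zp+4=0$ on $[-0.8,-0.3]\times[6,9]$, which is [19, Example 1]. Assign the factor $z^2$ to its defining relation, $zp$ to the sum, $z$ to the product, and the pinned factors to their pinning relations. Since $2|z^*|<p^*$, there are weights with $\theta_z=1$ and $2|z^*|<\theta_{z^2}<\theta_{zp}<p^*$. With suitably small weights on the pinned factors, $A^*$ is dominant. Theorem 1 and Remark 1 give local geometric convergence of the original method to accuracy $O(w^2)$.

## 9 Conclusion

Near a regular solution of a square system with inactive bounds and inequalities, geometric convergence of reverse McCormick propagation with envelopes and retention is equivalent to dominance of the lifted Jacobian. Adjoint propagation removes this restriction. Its relaxations are valid without assumptions of existence or uniqueness, and they have second order near every regular solution. Under the margin conditions of Theorem 5, they are as tight, up to third order, as any relaxation that convexifies the operations individually.

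The accuracy results are local and do not cover singular solutions. Theorem 5 does not compare with methods that convexify several operations jointly. Floating-point rounding and performance on benchmark problems have not been studied here.
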